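\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dvg}{\operatorname{div}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Ebal}{E_{\mathrm{bal}}}
\newcommand{\Econ}{E_{\mathrm{con}}}
\newcommand{\nmin}{\underline n}

\title{Minimum effort regulation of networks with uncertain time-varying links is a matrix balancing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a strongly connected network in which every link may vary in time, independently of the others, within a norm ball around an arbitrary nominal value. The effort of a memoryless state feedback is measured by its divergence, which for a linear feedback is the trace of the gain. We find the exact minimum effort for regulating the network from a bounded set at a prescribed exponential rate, allowing centralized, nonlinear and time-varying feedbacks. It is the value of a matrix balancing problem, and it does not depend on the nominal links. The proof rests on a sharp isoperimetric inequality. Consequently, if every link has relative uncertainty at least~$\theta$, then the effort that the local controllers of Ofir, Bullo and Margaliot spend on the interconnection is at most~$2/\theta$ times the amount needed for contraction in any norm. We also prove a degree-dependent guarantee for known networks of scalar nodes with additive nonlinear links under linear feedback, and derive bounds on the data rate for regulation.
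\end{abstract}

\section{Introduction}
Power grids, neural circuits and contact networks are assembled from many subsystems, and the links between these subsystems are seldom constant or exactly known. A basic design question is how much feedback must be supplied to stabilize such a network.

Contraction theory~\cite{LS98} gives a tractable upper bound. The hierarchical approach~\cite{Strom75,RBS13,DJB22} replaces each block of the Jacobian by a number, and so reduces the question to the stability of a constant Metzler matrix. Building on~\cite{MLO}, Ofir, Bullo and Margaliot~\cite{OBM22} showed that the cheapest local gains passing this test are found by matrix balancing. Their design is optimal among constant local gains and constant norms when the subsystems are scalar and the Jacobian equals its Metzler bound at some point. They proposed space- and time-dependent norms as a topic for further study.

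In general, the Metzler bound discards all signs. A better norm, or a centralized, nonlinear or time-varying controller, might exploit cancellations between links and use far less effort. The classical lower bound that covers all these possibilities is Liouville's formula. It involves only the trace of the Jacobian, so it does not see the links at all.

Our main contribution is to show that matrix balancing also gives the \emph{lower} bound. We measure the effort of a memoryless feedback by its divergence, and obtain the following results for strongly connected networks.
\begin{enumerate}
\item If the links vary independently within norm balls, then the minimum effort for regulation is given exactly by balancing the matrix of radii, with column~$j$ multiplied by~$n_j/(n_j+1)$, where~$n_j$ is the dimension of subsystem~$j$ (Thm.~\ref{thm:main}).
\item For the same networks, the part of the minimum effort for contraction that is due to the links is determined up to a factor~$1+1/\min_j n_j$. If each link has relative uncertainty at least~$\theta$, the design of~\cite{OBM22} is within~$1/\theta$ times this factor, for any size, topology and signs (Thm.~\ref{thm:con}).
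\item For a single known network of scalar nodes with linear self-dynamics and additive nonlinear links, a similar guarantee holds against all linear controllers, with a factor proportional to the maximal out-degree (Thm.~\ref{thm:known}).
\item The minimum effort is also a lower bound on the data rate needed for uniform regulation (Thm.~\ref{thm:rate}).
\end{enumerate}
The exact formula concerns regulation. For contraction we obtain two-sided bounds, but not the exact value.

Metzler comparison tests are known to be exact when the comparison system itself belongs to the uncertain family (see, e.g.,~\cite{Siljak78}). The matrix cube theorem~\cite{BN02} bounds the conservatism of a tractable test for general interval uncertainty, but relative to quadratic Lyapunov functions. Volume arguments are standard in data-rate theorems~\cite{NE04}. They have been combined with the Brunn--Minkowski inequality for additive disturbances~\cite{TRZ} and for uncertain autoregressive plants with a scalar output~\cite{OI}. For the entropy of known interconnected systems, Ref.~\cite{YL} gives an upper bound based on a Metzler matrix and a lower bound based on the trace. We are not aware of an earlier lower bound that captures the topology of the uncertain links and holds for all norms and all memoryless controllers.

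The new ingredient is a sharp inequality for the volume that uncertain links add to an arbitrary compact set (Thm.~\ref{thm:iso}). It is a relative of the Loomis--Whitney inequality~\cite{LW49}. The use of conditional entropies that cancel around cycles was suggested by an argument of Kopparty and Rossman~\cite[Sec.~1.2]{KR11}.

Our notation is as follows. Each space~$\R^{n_i}$ carries a norm~$|\cdot|_i$, with matrix measure~$\mu_i$, and~$\|\cdot\|_{ij}$ is the induced norm on~$\R^{n_i\times n_j}$. Lebesgue measure on~$\R^{n_i}$ is scaled so that the ball of radius~$\rho$ has measure~$\rho^{n_i}$. We write~$\vol$ for these measures and their products. The symbol~$|\cdot|$ denotes any fixed norm on the full state space, and~$t_+:=\max\{t,0\}$. A matrix is Metzler if its off-diagonal entries are non-negative. A piecewise constant signal has finitely many jumps on each bounded interval.

\section{Problem formulation}
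Consider a network of~$m\ge2$ subsystems,
\begin{equation}\label{eq:net}
\dot x^i=f^i(t,x)-k^i(t,x),\quad i=1,\dots,m,
\end{equation}
where~$x^i\in\R^{n_i}$, $x=(x^1,\dots,x^m)\in\R^n$, and~$n:=\sum_i n_i$. We call a vector field \emph{regular} if it is measurable in~$t$ and, on every compact subset of~$\R_{\ge0}\times\R^n$, bounded and Lipschitz in~$x$. A \emph{controller} is a regular~$k$ with~$k(t,0)\equiv0$.

The plant is known to belong to the class~$\F$ of regular vector fields that are~$C^1$ in~$x$ and whose Jacobian blocks~$J^{ij}:=\partial f^i/\partial x^j$ satisfy
\begin{equation}\label{eq:class}
\mu_i(J^{ii})\le c_i,\qquad \|J^{ij}-A^{ij}\|_{ij}\le r_{ij}\quad(i\ne j)
\end{equation}
for all~$t,x$. Here~$A^{ij}$ is the nominal value of a link, and~$r_{ij}\ge0$ is its uncertainty. Set~$A^{ii}:=0$ and~$r_{ii}:=0$, and collect these data in~$A\in\R^{n\times n}$ and~$R\in\R^{m\times m}$. We assume that~$R$ is irreducible, that is, the graph of uncertain links is strongly connected.

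The \emph{effort} of a controller is
\begin{equation}\label{eq:effort}
\begin{aligned}
E(k)&:=\liminf_{T\to\infty}\frac1T\int_0^T\chi_k(t)\,dt,\\
\chi_k(t)&:=\esssup_{x\in\R^n}\,\dvg k(t,x).
\end{aligned}
\end{equation}
For~$k=Kx$ this is~$\trace(K)$. For local controllers~$k^i=v_ix^i$ it is~$\sum_i n_iv_i$, which is the cost used in~\cite{OBM22} with weights~$w_i=n_i$. Note that~\eqref{eq:effort} charges nothing for cross-feedback between subsystems. A lower bound on~$E$ therefore also applies to larger costs, such as the supremum of the nuclear norm of~$\partial k/\partial x$.

Fix a rate~$\eta>0$. We say that~\eqref{eq:net} is \emph{contracting} if its solutions exist for all~$t\ge0$ and, for some~$C$, any two of them satisfy
\begin{equation}\label{eq:contr}
|x(t)-\tilde x(t)|\le Ce^{-\eta t}|x(0)-\tilde x(0)|.
\end{equation}
This covers contraction with rate~$\eta$ in any constant norm, and in any space- and time-dependent norm that is uniformly equivalent to a constant one. The norm and~$C$ may depend on~$f$.

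Fix also a bounded set~$X_0\subset\R^n$ with non-empty interior. A controller \emph{regulates}~$\F$ if, for every~$f\in\F$ with~$f(t,0)\equiv0$ and every~$x(0)\in X_0$, the solution exists for all~$t\ge0$ and~$\sup_t e^{\eta t}|x(t)|<\infty$. A controller that makes every member of~$\F$ contracting regulates~$\F$. Regulation also yields tracking. Indeed, if~$\bar x$ is a trajectory of the uncontrolled plant, then~$z\mapsto f(t,\bar x+z)-f(t,\bar x)$ is in~$\F$, so one can apply~$k(t,x-\bar x(t))$.

The problem we solve is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_k\quad &E(k),\\
\mathrm{s.t.}\quad &k\text{ regulates }\F.
\end{aligned}
\end{equation}
The uncoupled subsystems need the effort
\[
E_0:=\sum_i n_i(c_i+\eta),
\]
so~$E(k)-E_0$ is the effort spent on the interconnection. The difficulty in~\eqref{eq:problem} is that a controller can bend the set of possible states into a complicated shape at no cost. A lower bound must hold for all these shapes at once.

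Section~\ref{sec:prelim} collects the known facts that we need. Section~\ref{sec:main} solves~\eqref{eq:problem} and draws the consequences for contraction, and Section~\ref{sec:app} applies the results to control over a digital channel.

\section{Preliminaries}\label{sec:prelim}
\subsection{Matrix balancing}
A square matrix is \emph{balanced} if each row sum equals the corresponding column sum. For a Metzler~$M\in\R^{m\times m}$, let
\begin{equation}\label{eq:beta}
\beta(M):=\inf_{d\in\R^m_{>0}}\sum_{i,j}n_iM_{ij}\frac{d_j}{d_i}.
\end{equation}
This function is positively homogeneous, and non-decreasing in every entry of~$M$.

\begin{Theorem}[\cite{EHRS85,KKS97}]\label{thm:bal}
If~$M$ is Metzler and irreducible then the infimum in~\eqref{eq:beta} is attained. For a minimizer~$d$, the matrix with entries~$n_iM_{ij}d_j/d_i$ is balanced.
\end{Theorem}
We say that such a~$d$ \emph{balances}~$M$. Fast algorithms for computing it are given in~\cite{CMTV17}.

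\subsection{The balanced local controller}
The Metzler bound of the class~$\F$ is
\[
\hat J_{ii}:=c_i,\qquad \hat J_{ij}:=\|A^{ij}\|_{ij}+r_{ij}\quad(i\ne j).
\]
For~$f\in\F$ we have~$f(t,x)-f(t,\tilde x)=\bar Jz$, where~$z:=x-\tilde x$ and the averaged Jacobian~$\bar J$ satisfies~\eqref{eq:class} by convexity. If~$\dot z^i=(\bar Jz)^i-u_iz^i$ with scalar gains~$u_i(t)$, then for almost all~$t$,
\begin{equation}\label{eq:comp}
\frac{d}{dt}|z^i|_i\le(c_i-u_i)|z^i|_i+\sum_{j\ne i}\hat J_{ij}|z^j|_j.
\end{equation}
If the controller also subtracts~$Az$, then~\eqref{eq:comp} holds with~$r_{ij}$ in place of~$\hat J_{ij}$.

\begin{Theorem}[\cite{OBM22}]\label{thm:obm}
Let~$d$ balance~$\hat J$, and set~$v_i^*:=\eta+\sum_j\hat J_{ij}d_j/d_i$. The controller~$k^i=v_i^*x^i$ makes every~$f\in\F$ contracting, and its effort is~$\Ebal:=\beta(\hat J)+n\eta$. If~$c_i+\eta\ge0$ for all~$i$ then all the gains are positive.
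\end{Theorem}
Indeed, by~\eqref{eq:comp} the function~$e^{\eta t}\max_i|z^i|_i/d_i$ does not increase.

\subsection{Classical inequalities}
We use four standard facts.

\emph{Brunn--Minkowski}~\cite{Gardner02}. If~$S\subset\R^{n_i}$ is non-empty and compact, with~$\vol(S)=\rho^{n_i}$, then its closed~$\varepsilon$-neighbourhood in~$|\cdot|_i$ has measure at least~$(\rho+\varepsilon)^{n_i}$.

\emph{Chebyshev}~\cite{HLP}. On a bounded interval, the mean of the product of two bounded non-decreasing functions is at least the product of their means.

\emph{Majorization}~\cite{HLP}. Let~$q,Q\ge0$ be bounded functions that vanish outside sets of finite measure. If~$\int q=\int Q$ and~$\int(q-c)_+\le\int(Q-c)_+$ for all~$c>0$, then~$\int q\ln q\le\int Q\ln Q$. This follows by integrating the identity
\[
t\ln t-t=\int_0^\infty\big((t-c)_+-t\,1_{\{c<1\}}\big)\frac{dc}{c}.
\]

\emph{Liouville}. Let~$g$ be regular, with~$\dvg g(t,x)\ge-\chi(t)$ almost everywhere and~$\chi$ integrable. If its flow~$\Phi$ from time~$t_0$ to time~$t_1$ is defined on a compact set~$S$, then
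\begin{equation}\label{eq:liou}
\vol(\Phi(S))\ge\exp\Big(-\int_{t_0}^{t_1}\chi\Big)\vol(S).
\end{equation}
The Lipschitz case reduces to the smooth one by mollifying~$g$ in~$x$. This preserves the bound on the divergence, and the mollified flows converge uniformly on~$S$.

\section{Main results}\label{sec:main}
We first bound from below the rate at which uncertain links create volume, and then show that a controller must pay for this volume. Let
\[
\gamma_j:=\frac{n_j}{n_j+1},\qquad\Gamma:=\diag(\gamma_1,\dots,\gamma_m).
\]
Note that~$\gamma_j$ is the mean of~$|x^j|_j$ over the unit ball of~$\R^{n_j}$.

\subsection{An isoperimetric inequality}
Let~$S\subset\R^n$ be compact. The \emph{$i$-section} of~$S$ through~$x$ is the subset of~$\R^{n_i}$ obtained by fixing all the blocks of~$x$ except the~$i$th. Write its measure as~$\rho_i(x)^{n_i}$, so that~$\rho_i(x)$ is the radius of a ball with the same measure. By Fubini's theorem,~$\rho_i>0$ almost everywhere on~$S$. Also,~$\ln\rho_i$ is integrable on~$S$, since~$t\ln t$ is bounded on bounded intervals.

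\begin{Theorem}\label{thm:iso}
Let~$S\subset\R^n$ be compact with~$\vol(S)>0$, and define
\[
d_i:=\exp\Big(\frac1{\vol(S)}\int_S\ln\rho_i\Big).
\]
Then for all~$i\ne j$,
\begin{equation}\label{eq:iso}
\int_S\frac{|x^j|_j}{\rho_i(x)}\,dx\ge\gamma_j\frac{d_j}{d_i}\vol(S).
\end{equation}
Consequently,
\begin{equation}\label{eq:isosum}
\sum_{i\ne j}n_ir_{ij}\int_S\frac{|x^j|_j}{\rho_i(x)}\,dx\ge\beta(R\Gamma)\vol(S).
\end{equation}
Equality holds in~\eqref{eq:isosum} for a product of balls, centered at the origin, whose radii balance~$R\Gamma$.
\end{Theorem}

No convexity or symmetry of~$S$ is assumed. The important point is that a single vector~$d$ serves all pairs~$(i,j)$. This is how a diagonal similarity arises from an arbitrary set. The number~$n_i\ln d_i$ is the conditional entropy of~$x^i$ given the other blocks, for~$x$ uniform on~$S$.

\begin{proof}
Fix~$i\ne j$, and put~$a:=1/n_i$, $b:=1/n_j$. Fix all the blocks other than~$z:=x^i$ and~$y:=x^j$, and let~$L$ be the resulting compact set of pairs~$(z,y)$. Define
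\begin{align*}
p(y)&:=\vol\{z:(z,y)\in L\},\\
q(z)&:=\vol\{y:(z,y)\in L\},
\end{align*}
so~$\rho_i=p^a$ and~$\rho_j=q^b$. Let~$Q(s):=\vol\{y:p(y)>s\}$, and let~$P(t):=\inf\{s\ge0:Q(s)\le t\}$ be the non-increasing rearrangement of~$p$. We compare~$L$ with the planar region
\begin{align*}
G&:=\{(s,t)\in\R^2_{>0}:s<P(t)\}\\
&\phantom{:}=\{(s,t)\in\R^2_{>0}:t<Q(s)\},
\end{align*}
whose area is~$\int p=\vol(L)$.

\emph{Step 1: rearrangement.} Among sets of measure~$\sigma$ in~$\R^{n_j}$, the integral of~$|y|_j$ is smallest for the ball centered at the origin, where it equals~$\int_0^\sigma t^b\,dt$. Apply this to the superlevel sets of~$p^{1-a}1_{\{p>0\}}$. Since~$a\le1$, the rearrangement of this function is~$P^{1-a}1_{\{P>0\}}$. Hence
\begin{align*}
\int_L\frac{|y|_j}{\rho_i}&=\int_{\{p>0\}}|y|_j\,p^{1-a}\,dy\\
&\ge\int_{\{P>0\}}t^bP^{1-a}\,dt=\int_Gt^bP(t)^{-a}.
\end{align*}
For fixed~$s>0$, both~$t^b$ and~$P(t)^{-a}$ are bounded and non-decreasing on~$0<t<Q(s)$, and the mean of~$t^b$ there is~$\gamma_jQ(s)^b$. By Chebyshev's inequality,
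\begin{equation}\label{eq:step1}
\int_L\frac{|y|_j}{\rho_i}\ge\gamma_j\int_GQ(s)^bP(t)^{-a}.
\end{equation}

\emph{Step 2: comparison of entropies.} Since~$P$ and~$p$ are equimeasurable,
\begin{equation}\label{eq:step2a}
\int_G\ln P=\int P\ln P=\int p\ln p=\int_L\ln p.
\end{equation}
Next, fix~$c>0$, and let~$U:=\{q>c\}$ and~$u:=\vol(U)$. The part of~$L$ with~$z\in U$ has measure
\[
\int_Uq\le\int\min\{p(y),u\}\,dy=\int_0^uQ(s)\,ds.
\]
Subtracting~$cu$ gives~$\int(q-c)_+\le\int(Q-c)_+$. Also,~$\int q=\int Q=\vol(L)$. By majorization,
\begin{equation}\label{eq:step2b}
\int_G\ln Q=\int Q\ln Q\ge\int q\ln q=\int_L\ln q.
\end{equation}

\emph{Step 3: linearization.} Let~$\xi:=\ln(d_j/d_i)$. Use~$e^w\ge e^\xi(1-\xi+w)$ in~\eqref{eq:step1}, with~$w=b\ln Q-a\ln P$, and then apply~\eqref{eq:step2a} and~\eqref{eq:step2b}. This yields
\[
\int_L\frac{|y|_j}{\rho_i}\ge\gamma_je^\xi\int_L(1-\xi+\ln\rho_j-\ln\rho_i).
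\]
Now integrate over the remaining blocks. Since~$\int_S(\ln\rho_j-\ln\rho_i)=\xi\vol(S)$, we obtain~\eqref{eq:iso}.

Multiplying~\eqref{eq:iso} by~$n_ir_{ij}$ and summing gives~\eqref{eq:isosum}. For a product of centered balls, $\rho_i\equiv d_i$ is the radius of the~$i$th ball, and~\eqref{eq:iso} is an equality. This proves the last assertion.
\end{proof}

\subsection{From volume growth to effort}
For a set~$\D$ of~$n\times n$ matrices, write
\[
(I+\tau\D)S:=\{x+\tau\Delta x:x\in S,\ \Delta\in\D\}.
\]

\begin{Definition}\label{def:exp}
Let~$h\ge0$, and let~$\D_1,\dots,\D_\ell$ be compact sets of matrices, each containing~$0$. The sum~$\D:=\D_1+\dots+\D_\ell$ is \emph{$h$-expanding} if there are non-negative functions~$\Psi_l$ of compact sets, non-decreasing under inclusion, such that for every compact~$S$ and every~$\tau>0$,
\begin{align}
\vol((I+\tau\D_l)S)&\ge\vol(S)+\tau\Psi_l(S),\label{eq:expa}\\
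\textstyle\sum_l\Psi_l(S)&\ge h\vol(S).\label{eq:expb}
\end{align}
\end{Definition}

Let~$\D_{ij}$ be the set of matrices that vanish outside the block~$(i,j)$ and whose~$(i,j)$ block has norm at most~$r_{ij}$. Then~$\D_R:=\sum_{i\ne j}\D_{ij}$ is the set of admissible link perturbations.

\begin{Lemma}\label{lem:links}
The set~$\D_R$ is~$\beta(R\Gamma)$-expanding.
\end{Lemma}
\begin{proof}
Define
\[
\Psi_{ij}(S):=n_ir_{ij}\int_S\frac{|x^j|_j}{\rho_i}
=n_ir_{ij}\int_{\{\rho_i>0\}}|x^j|_j\,\rho_i^{n_i-1},
\]
where the last integral is over the blocks other than~$x^i$. The second expression shows that~$\Psi_{ij}$ is non-decreasing under inclusion.

As~$\Delta$ ranges over~$\D_{ij}$, the vector~$\Delta^{ij}x^j$ ranges over the whole ball of radius~$r_{ij}|x^j|_j$ in~$\R^{n_i}$. To see this, use rank-one blocks built from a functional of norm one that takes the value~$|x^j|_j$ at~$x^j$. Thus~$I+\tau\D_{ij}$ replaces each non-empty~$i$-section of~$S$ by its closed neighbourhood of radius~$\tau r_{ij}|x^j|_j$. By the Brunn--Minkowski inequality, a section with~$\rho_i>0$ gains measure at least~$\tau n_ir_{ij}|x^j|_j\rho_i^{n_i-1}$. Integration gives~\eqref{eq:expa}, and Thm.~\ref{thm:iso} gives~\eqref{eq:expb}.
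\end{proof}

The next result shows that a vector field can counteract this growth only through its divergence.

\begin{Lemma}\label{lem:growth}
Let~$\D$ be~$h$-expanding and let~$S$ be compact. Let~$g$ be regular, with~$\dvg g(t,x)\ge-\chi(t)$ almost everywhere and~$\chi$ integrable on~$[t_0,t_1]$. Consider all the solutions of
\begin{equation}\label{eq:incl}
\dot x=g(t,x)+\Delta(t)x,\quad x(t_0)\in S,
\end{equation}
with~$\Delta(t)\in\D$ piecewise constant. Suppose that they exist on~$[t_0,t_1]$ and stay in a common bounded set. Then the closure~$S'$ of the set of their values at~$t_1$ satisfies
\[
\vol(S')\ge\exp\Big(h(t_1-t_0)-\int_{t_0}^{t_1}\chi\Big)\vol(S).
\]
\end{Lemma}
\begin{proof}
Split~$[t_0,t_1]$ into~$N$ intervals~$T_0,\dots,T_{N-1}$ of length~$\tau$. Let~$\Phi_s$ be the flow of~$g$ across~$T_s$. Define~$S_0:=S$ and
\[
S_{s+1}:=\Phi_s\big((I+\tau\D_\ell)\cdots(I+\tau\D_1)S_s\big).
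\]

We first check that these sets are well defined and close to true solutions. Work in a fixed ball that contains the~$2$-neighbourhood of all the solutions of~\eqref{eq:incl}. Let~$x$ be in their~$1$-neighbourhood, and pick~$\Delta_l\in\D_l$, with sum~$\Delta$. Consider the point~$\Phi_s((I+\tau\Delta_\ell)\cdots(I+\tau\Delta_1)x)$, and the point reached from~$x$ across~$T_s$ by~$\dot x=g+\Delta x$. Both equal
\[
x+\tau\Delta x+\int_{T_s}g(t,x)\,dt+O(\tau^2),
\]
uniformly in all the choices. The second point is a~$(1+O(\tau))$-Lipschitz function of~$x$. So the distance between a sequence generated by the recursion and the corresponding solution obeys
\[
\varepsilon_{s+1}\le(1+O(\tau))\varepsilon_s+O(\tau^2),\qquad\varepsilon_0=0.
\]
By induction, for small~$\tau$ the sequence stays in the~$1$-neighbourhood, and~$S_N$ lies within distance~$O(\tau)$ of~$S'$.

Since~$0\in\D_l$, each factor~$I+\tau\D_l$ enlarges the set on which it acts. Hence every factor acts on a set containing~$S_s$, and by~\eqref{eq:expa} and monotonicity it adds volume at least~$\tau\Psi_l(S_s)$. By~\eqref{eq:expb} and~\eqref{eq:liou},
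\[
\vol(S_N)\ge(1+\tau h)^N\exp\Big(-\int_{t_0}^{t_1}\chi\Big)\vol(S).
\]
Let~$N\to\infty$. As~$S'$ is compact, the volumes of its shrinking neighbourhoods tend to~$\vol(S')$.
\end{proof}

\begin{Proposition}\label{prop:lower}
Let~$\D$ be~$h$-expanding, let~$M\in\R^{n\times n}$, and let~$k$ be a controller. Suppose that every solution of
\[
\dot x=(M+\Delta(t))x-k(t,x),\quad x(0)\in X_0,
\]
with~$\Delta(t)\in\D$ piecewise constant, exists for all~$t\ge0$ and satisfies~$\sup_te^{\eta t}|x(t)|<\infty$. Then
\[
E(k)\ge\trace(M)+n\eta+h.
\]
\end{Proposition}
\begin{proof}
We first obtain a uniform bound by a Baire-type argument. Consider triples~$(B,t_0,\Delta_0)$, where~$B\subseteq X_0$ is a closed ball of positive radius and~$\Delta_0$ is a signal on~$[0,t_0)$. Call a triple \emph{good} if there is a~$C$ such that
\begin{equation}\label{eq:unif}
|x(t)|\le Ce^{-\eta t}\quad\text{for all }t\ge t_0,
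\end{equation}
whenever~$x(0)\in B$ and~$\Delta$ extends~$\Delta_0$.

Suppose that no triple is good. Given~$(B_s,t_s,\Delta_s)$, there are an initial state in~$B_s$, an extension~$\Delta$ of~$\Delta_s$, and a time~$t\ge t_s$ with~$e^{\eta t}|x(t)|>s$. By continuous dependence, this inequality holds for all initial states in some ball~$B_{s+1}\subseteq B_s$. Set~$t_{s+1}:=t+1$, and let~$\Delta_{s+1}$ be the restriction of~$\Delta$ to~$[0,t_{s+1})$. The signals~$\Delta_s$ define one piecewise constant signal on~$[0,\infty)$. For this signal and~$x(0)\in\bigcap_sB_s$, the function~$e^{\eta t}|x(t)|$ is unbounded, a contradiction.

Take a good triple, and let~$S$ be the image of~$B$ at time~$t_0$. It is compact and has positive volume, because the flow is bi-Lipschitz on~$B$. Apply Lemma~\ref{lem:growth} with~$g=Mx-k$ on~$[t_0,T]$. Together with~\eqref{eq:unif}, this gives
\[
\int_{t_0}^T\chi_k\ge(\trace(M)+h+n\eta)T-C',
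\]
with~$C'$ independent of~$T$. (If the integral is~$+\infty$, the inequality is trivial.) Since~$\chi_k$ is bounded below on~$[0,t_0]$, dividing by~$T$ and letting~$T\to\infty$ completes the proof.
\end{proof}

\subsection{The minimum effort}
We can now solve~\eqref{eq:problem}.

\begin{Theorem}\label{thm:main}
Consider the class~$\F$ in~\eqref{eq:class}, with~$R$ irreducible, and define
\begin{equation}\label{eq:Estar}
\begin{aligned}
E^*&:=E_0+\beta(R\Gamma)\\
&\phantom{:}=\sum_in_i(c_i+\eta)+\min_{d\in\R^m_{>0}}\sum_{i\ne j}\frac{n_in_j}{n_j+1}\,r_{ij}\frac{d_j}{d_i}.
\end{aligned}
\end{equation}
Then:
\begin{enumerate}
\item Every controller that regulates~$\F$ satisfies~$E(k)\ge E^*$.
\item Let~$d$ balance~$R\Gamma$, scaled so that~$|x^i|_i\le d_i$ on~$X_0$. Put~$y_i:=e^{\eta t}|x^i|_i/d_i$, $\sigma_i:=\sum_jr_{ij}\gamma_jd_j/d_i$, and
\begin{equation}\label{eq:gain}
u_i:=c_i+\eta+\sum_jr_{ij}\frac{d_j}{d_i}y_j+\sigma_i(1-y_i).
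\end{equation}
The controller~$k^i:=(Ax)^i+u_ix^i$ regulates~$\F$ and has effort~$E^*$. Thus, it solves~\eqref{eq:problem}.
\item If the norms~$|\cdot|_i$ are Euclidean, then for every~$\varepsilon>0$ there is a time-invariant, globally Lipschitz controller with~$E(k)\le E^*+\varepsilon$ that regulates~$\F$ from every initial state in~$\R^n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let
\begin{equation}\label{eq:M}
M:=A+\diag(c_1I_{n_1},\dots,c_mI_{n_m}).
\end{equation}
For every piecewise constant~$\Delta(t)\in\D_R$, the vector field~$(M+\Delta(t))x$ is in~$\F$. Since~$\trace(M)=\sum_in_ic_i$, Lemma~\ref{lem:links} and Prop.~\ref{prop:lower} prove statement~1).

To prove statement~2), we first compute the divergence. By homogeneity, the divergence of~$y_ix^i$ with respect to~$x^i$ is~$(n_i+1)y_i$ almost everywhere. Since~$\trace(A)=0$,
\begin{align*}
\dvg k={}&E_0+\sum_in_i\sigma_i\\
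&+\sum_jy_j\Big(\sum_in_ir_{ij}\frac{d_j}{d_i}-(n_j+1)\sigma_j\Big).
\end{align*}
By Thm.~\ref{thm:bal}, $\gamma_j\sum_in_ir_{ij}d_j/d_i=n_j\sigma_j$, so every bracket vanishes. Also,~$\sum_in_i\sigma_i=\beta(R\Gamma)$. Thus~$\dvg k=E^*$ almost everywhere.

Now let~$f\in\F$ with~$f(t,0)\equiv0$. Apply~\eqref{eq:comp} with~$z=x$ and with~$r_{ij}$ in place of~$\hat J_{ij}$. Substituting~\eqref{eq:gain} gives
\[
\dot y_i\le(1-y_i)\,\zeta_i(t),\qquad\zeta_i:=\sum_jr_{ij}\frac{d_j}{d_i}y_j-\sigma_iy_i.
\]
Hence~$1-y_i(t)\ge(1-y_i(0))\exp(-\int_0^t\zeta_i)\ge0$ as long as the solution exists. It therefore exists for all time, and~$|x^i(t)|_i\le d_ie^{-\eta t}$.

Statement~3) is proved in the appendix.
\end{proof}

Thm.~\ref{thm:main} reduces an optimization over all controllers to balancing one~$m\times m$ matrix. The factor~$\gamma_j$ has a simple explanation. A constant gain must counter the largest value of~$|x^j|_j$ on a ball, whereas a nonlinear controller needs to pay only for the mean value.

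\begin{Remark}\label{rem:linear}
The lower bound uses only linear plants with fixed diagonal blocks, and Prop.~\ref{prop:lower} allows any~$M$. In particular, take~$k=0$ and scalar subsystems. If~$\dot x=Mx$ keeps the decay rate~$\eta$ under all time-varying perturbations of its off-diagonal entries with~$|\Delta_{ij}(t)|\le r_{ij}$, then
\[
-\trace(M)\ge n\eta+\tfrac12\beta(R).
\]
Thus, robustness to varying links always requires dissipation.
\end{Remark}

We turn to contraction. Let~$\Econ$ be the infimum of~$E(k)$ over the controllers that make every member of~$\F$ contracting, and let~$\nmin:=\min_in_i$.

\begin{Theorem}\label{thm:con}
Under the assumptions of Thm.~\ref{thm:main},
\begin{equation}\label{eq:con}
\frac{\nmin}{\nmin+1}\,\beta(R)\le E^*-E_0\le\Econ-E_0\le\beta(R).
\end{equation}
Suppose in addition that, for some~$\theta\in(0,1]$,
\begin{equation}\label{eq:theta}
r_{ij}\ge\theta\hat J_{ij}\quad\text{for all }i\ne j.
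\end{equation}
Then the balanced local controller satisfies~$E^*\le\Econ\le\Ebal$ and
\begin{equation}\label{eq:ratio}
\Ebal-E_0\le\frac{1+1/\nmin}{\theta}\,(E^*-E_0).
\end{equation}
Equality holds in~\eqref{eq:ratio} if all the~$n_i$ are equal and~\eqref{eq:theta} holds with equality. If~$E_0\ge0$ then also~$\Ebal\le\theta^{-1}(1+1/\nmin)E^*$.
\end{Theorem}
\begin{proof}
The first inequality in~\eqref{eq:con} follows from~$\gamma_j\ge\nmin/(\nmin+1)$. The second holds because contraction implies regulation. For the third, cancel the nominal links with the feedback~$Ax$, which has zero divergence, and apply Thm.~\ref{thm:obm} to the resulting class, in which~$A=0$.

Next,~$\Ebal-E_0=\beta(\hat J-\diag(c))\le\beta(R)/\theta$ by~\eqref{eq:theta}. Combining this with~\eqref{eq:con} gives~\eqref{eq:ratio}, and both steps are equalities in the stated case. The last assertion holds because the factor in~\eqref{eq:ratio} exceeds one.
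\end{proof}

For example, if only bounds on the norms of the links are known, then~$A=0$ and~$\theta=1$. In this case all the freedom of centralized, nonlinear and time-varying feedback, and of the choice of norm, saves at most a fraction~$1/(\nmin+1)$ of the effort that the balanced local gains spend on the links.

\begin{Example}\label{ex:rot}
Consider two scalar nodes with Jacobian
\[
\begin{bmatrix}0&-\omega+\delta_1\\ \omega+\delta_2&0\end{bmatrix},\qquad|\delta_1|,|\delta_2|\le1,\quad\omega>1.
\]
For constant~$\delta_1,\delta_2$ the eigenvalues are imaginary, so the effort~$E_0=2\eta$ suffices. If~$\delta_1,\delta_2$ may vary in time, then Thm.~\ref{thm:main} and Remark~\ref{rem:linear} show that every controller needs at least~$E_0+1$. The balanced design uses~$E_0+2(\omega+1)$.

Constant local gains come close to the lower bound. With both gains equal to~$v$, the variational equation in polar coordinates~$(\rho,\varphi)$ satisfies
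\[
\tfrac{d}{dt}\ln\rho\le|\sin2\varphi|-v,\qquad|\dot\varphi-\omega|\le1.
\]
A full turn lasts at least~$2\pi/(\omega+1)$, and the integral of~$|\sin2\varphi|$ over it is at most~$4/(\omega-1)$. Hence~$v=\eta+\frac2\pi\frac{\omega+1}{\omega-1}$ gives contraction, and the effort tends to~$E_0+4/\pi$ as~$\omega\to\infty$.

This example also explains the weights in our cost. With gains~$(0,v_2)$, the term~$-v$ above becomes~$-v_2\sin^2\varphi$, and~$|\dot\varphi-\omega|\le1+v_2/2$. So~$v_2=2\eta+2$ gives contraction for large~$\omega$. The cost~$w_1v_1+v_2$ then stays bounded as~$w_1\to\infty$, whereas the weighted balancing value is~$2\sqrt{w_1}$. Thus, the lower bound in Remark~\ref{rem:linear} does not extend to arbitrary weights.
\end{Example}

\subsection{A single known network}
Even when the plant is known exactly, its nonlinearities make the links vary as inputs move the state. Consider the network of scalar nodes
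\begin{equation}\label{eq:known}
\dot x_i=c_ix_i+\sum_{j\ne i}\phi_{ij}(x_j)+w_i(t)-(K(t)x)_i.
\end{equation}
Each~$\phi_{ij}$ is~$C^1$ with a bounded derivative. The input~$w$ and the gain matrix~$K$ are measurable and locally bounded. In this subsection~$n=m$, $\hat J_{ii}:=c_i$, and for~$i\ne j$,
\[
\hat J_{ij}:=\sup|\phi_{ij}'|,\qquad r_{ij}:=\tfrac12(\sup\phi_{ij}'-\inf\phi_{ij}').
\]
Thm.~\ref{thm:obm} applies with this~$\hat J$. However, all the links leaving node~$j$ now depend on the same variable~$x_j$, so they do not vary independently.

\begin{Theorem}\label{thm:known}
Suppose that~$R$ is irreducible, and that each column of~$R$ has at most~$\kappa$ non-zero entries. If~\eqref{eq:known} is contracting for every input~$w$, then the effort~$E$ of the controller~$K(t)x$ satisfies
\[
E\ge E_0+\frac{\beta(R)}{e\kappa}.
\]
In particular, if~\eqref{eq:theta} holds then~$\Ebal-E_0\le(e\kappa/\theta)(E-E_0)$.
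\end{Theorem}

The Jacobian of~\eqref{eq:known} does not depend on~$w$. Hence the theorem applies to every gain that gives contraction on~$\R^m$ in some constant norm, which is the constraint in the original problem of~\cite{OBM22}. For links~$\phi_{ij}=a_{ij}\tanh$, with any signs, we have~$\theta=1/2$ and the factor is~$2e\kappa$.

\begin{proof}
Let~$J(x)$ be the open-loop Jacobian, and let~$\mathcal J$ be the closed convex hull of its values.

\emph{Step 1: inputs realize all signals in~$\mathcal J$.} Let~$H(t)\in\mathcal J$ be piecewise constant, and let~$\Phi(t,s)$ be the transition matrix of~$H-K$. We claim that~$e^{\eta t}\Phi(t,0)$ is bounded.

On~$[s,s+1]$, $s=0,1,\dots$, the signal~$H$ is a weak-$*$ limit of signals~$J(\bar x(t))$, where~$\bar x$ is Lipschitz and vanishes at both ends. Indeed, let~$\bar x$ cycle rapidly among finitely many points, and spend a vanishing fraction of the time moving between them. For bounded coefficients, weak-$*$ convergence implies uniform convergence of the transition matrices. We can therefore choose~$\bar x$ on each interval so that the transition matrix~$\tilde\Phi$ of~$J(\bar x)-K$ satisfies
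\[
\|\Phi(t,0)^{-1}\tilde\Phi(t,s)\Phi(s,0)-I\|\le2^{-s-1}
\]
for~$t\in[s,s+1]$. The matrix~$Z(t):=\Phi(t,0)^{-1}\tilde\Phi(t,0)$ is a product of such factors, so~$Z(t)^{-1}$ is bounded. The path~$\bar x$ solves~\eqref{eq:known} for a suitable input. Differentiating with respect to the initial state in~\eqref{eq:contr} shows that~$e^{\eta t}\tilde\Phi(t,0)$ is bounded, and the claim follows.

\emph{Step 2: an expanding set.} Column~$j$ of~$J(x)$ depends only on~$x_j$. Thus~$\mathcal J$ is a product of compact convex sets~$\mathcal C_j$, one for each column. For each pair with~$r_{ij}>0$, the set~$\mathcal C_j$ contains a segment~$a^{ij}+[0,1]b^{ij}$, where the~$i$th entry of~$b^{ij}$ is~$2r_{ij}$ and its~$j$th entry is zero.

Let column~$j$ of~$M$ be the average over~$i$ of the points~$a^{ij}$. Let~$\D'_{ij}$ consist of the matrices whose~$j$th column lies in~$[0,1/\kappa]b^{ij}$ and whose other columns vanish, and put~$\D':=\sum\D'_{ij}$. By convexity,~$M+\D'\subseteq\mathcal J$. Also,~$\trace(M)=\sum_ic_i$. By Step~1 and Prop.~\ref{prop:lower}, it suffices to show that~$\D'$ is~$\beta(R)/(e\kappa)$-expanding.

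For a compact~$S$, let~$\lambda_{ij}(x)$ be the ordinary length of~$\{s\in\R:x+sb^{ij}\in S\}$, and define
\[
\Psi_{ij}(S):=\frac1\kappa\int_S\frac{|x_j|}{\lambda_{ij}(x)}\,dx.
\]
The coordinate~$x_j$ is constant on lines parallel to~$b^{ij}$. So~$\Psi_{ij}(S)$ is the integral of~$|x_j|/\kappa$ over those lines that meet~$S$ in positive length, and it is non-decreasing under inclusion. On each such line, $I+\tau\D'_{ij}$ forms the Minkowski sum of the parameter set with an interval of length~$\tau|x_j|/\kappa$. This proves~\eqref{eq:expa}.

To prove~\eqref{eq:expb}, assume that~$\vol(S)>0$. Write~$\langle\cdot\rangle$ for the mean over~$S$, and put~$d_i:=\exp\langle\ln|x_i|\rangle$. On the intersection of~$S$ with one of the lines,~$x_i$ ranges over a set of length~$2r_{ij}\lambda_{ij}$. The mean of~$\ln|x_i|$ over such a set is smallest for the centered interval, where it equals~$\ln(r_{ij}\lambda_{ij})-1$. Hence~$\langle\ln\lambda_{ij}\rangle\le\ln(ed_i/r_{ij})$. By Jensen's inequality,
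\[
\frac{\Psi_{ij}(S)}{\vol(S)}\ge\frac1\kappa\exp\langle\ln|x_j|-\ln\lambda_{ij}\rangle\ge\frac{r_{ij}}{e\kappa}\frac{d_j}{d_i}.
\]
Summing gives~\eqref{eq:expb}. The last assertion of the theorem follows from~$\Ebal-E_0\le\beta(R)/\theta$.
\end{proof}

\begin{Example}
The linear dependence on~$\kappa$ cannot be improved. Let~$c_i=0$ and~$\phi_{ij}=-\tanh$ for all~$i\ne j$, so~$\kappa=m-1$ and~$\Ebal-E_0=m\kappa$. The Jacobian is~$W\Delta$, where~$W:=I-\mathbf 1\mathbf 1^T$, $\mathbf 1$ is the vector of ones, and~$\Delta$ is diagonal with entries in~$[0,1]$. Networks with symmetric weights admit good weighted Euclidean norms~\cite{CGDRB23}. Here take~$P:=(I+\mathbf 1\mathbf 1^T)^{-1}$, so that~$PW=2P-I$. Then
\[
z^TPW\Delta z\le|Pz|_2^2+|\Delta z|_2^2-z^T\Delta z\le z^TPz.
\]
Thus, the local gains~$v_i=1+\eta$ give contraction with~$E-E_0=m$.
\end{Example}

\section{An application}\label{sec:app}
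We show that the same quantities govern the amount of information needed to control the network. Suppose that the sensors and the actuators communicate through a noiseless digital channel. At prescribed times~$0\le t_1\le t_2\le\cdots$, tending to infinity, a coder sends one of~$N_s$ symbols, chosen using the entire past of the state. The actuators apply an additive input, consisting of a locally bounded measurable signal and of jumps at the transmission times. This input depends only on time and on the symbols received so far.

The data rate of such a \emph{scheme}, in nats per unit time, is
\[
\mathcal R:=\liminf_{T\to\infty}\frac1T\sum_{t_s\le T}\ln N_s.
\]
The scheme \emph{regulates~$\F$ uniformly} if~$|x(t)|\le Ce^{-\eta t}$, with one constant~$C$, for all~$x(0)\in X_0$ and all~$f\in\F$ with~$f(t,0)\equiv0$.

\begin{Theorem}\label{thm:rate}
Consider the class~$\F$ in~\eqref{eq:class}, with~$R$ irreducible.
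\begin{enumerate}
\item Every scheme that regulates~$\F$ uniformly has~$\mathcal R\ge E^*$.
\item Suppose that~$c_i+\eta\ge0$ for all~$i$, and that the unit ball of~$\R^{n_i}$ can be covered by~$L_i$ balls of radius~$1-\delta_i$, with~$\delta_i\in(0,1)$. Then there is a scheme that regulates~$\F$ uniformly, in which each node communicates only with its own actuator, and
\[
\mathcal R=\sum_iv_i^*\,\frac{\ln L_i}{\delta_i},
\]
where~$v^*$ is the balanced gain vector in Thm.~\ref{thm:obm}.
\end{enumerate}
\end{Theorem}
\begin{proof}
Restrict attention to the plants~$(M+\Delta(t))x$, with~$M$ as in~\eqref{eq:M} and~$\Delta(t)\in\D_R$ piecewise constant. Given a list of symbols, let~$S(t)$ be the closure of the set of states at time~$t$ of the trajectories that have produced this list.

Between transmissions all these trajectories receive the same input, and each can be continued with any signal~$\Delta$. By Lemmas~\ref{lem:links} and~\ref{lem:growth} and continuous dependence on the initial state,~$\vol(S(t))$ grows at an exponential rate of at least~$\trace(M)+\beta(R\Gamma)=E^*-n\eta$. At time~$t_s$, the set~$S$ is the union of~$N_s$ closed sets, one for each symbol. Extend the list by a symbol whose set has the largest volume. The subsequent jump is a translation. For the list constructed in this way,
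\[
\vol(S(T))\ge\vol(\overline{X_0})\,e^{(E^*-n\eta)T}\prod_{t_s\le T}N_s^{-1}.
\]
Uniform regulation gives~$\vol(S(T))=O(e^{-n\eta T})$, and statement~1) follows.

For statement~2), let~$d$ balance~$\hat J$, scaled so that~$|x^i|_i\le d_i$ on~$X_0$. Put~$\xi^i:=e^{\eta t}x^i/d_i$ and~$y_i:=|\xi^i|_i$. At each non-negative integer multiple of~$\delta_i/v_i^*$, node~$i$ sends the index of a covering ball that contains~$\xi^i$. Its actuator applies the jump that subtracts the center of this ball from~$\xi^i$, after which~$y_i\le1-\delta_i$. No other input is used. Between transmissions, by~\eqref{eq:comp},
\[
\dot y_i\le(c_i+\eta)y_i+\sum_{j\ne i}\hat J_{ij}\frac{d_j}{d_i}y_j.
\]
The right-hand side is at most~$v_i^*$ on~$[0,1]^m$. Let~$\bar y_i$ be the sawtooth function that restarts from~$1-\delta_i$ at each transmission of node~$i$ and has slope~$v_i^*$, so~$\bar y_i\le1$. The comparison principle for Metzler systems, applied between consecutive transmissions, gives~$y_i\le\bar y_i$ for all~$i$. Hence the coder is always well defined, and~$|x^i(t)|_i\le d_ie^{-\eta t}$.
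\end{proof}

For any norm we may take~$\delta_i=1/2$ and~$L_i=5^{n_i}$. If~$c_i+\eta\ge0$ for all~$i$ and~\eqref{eq:theta} holds, then the infimal data rate~$\mathcal R_{\min}$ therefore satisfies
\[
\frac{\theta}{1+1/\nmin}\,\Ebal\le\mathcal R_{\min}\le(2\ln5)\,\Ebal.
\]
For scalar nodes~$L_i=2$ suffices, so node~$i$ only has to report the sign of its state~$2v_i^*$ times per unit time.

For Euclidean norms and~$n_i\ge9$, Rogers' covering theorem~\cite{Rogers63} gives~$L_i\le C_0n_i^{5/2}(1-\delta_i)^{-n_i}$, with an absolute constant~$C_0$. Choose~$\delta_i=\sqrt{(\ln n_i)/n_i}$. If also~$A=0$ and~$c_i+\eta\ge0$ for all~$i$, then the two bounds meet as the subsystems grow:
\[
\mathcal R_{\min}=\Big(1+O\big(\sqrt{(\ln\nmin)/\nmin}\big)\Big)\Ebal,
\]
uniformly in the size and topology of the network.

\section{Conclusion}
Matrix balancing entered the design of contracting networks as a way to optimize a sufficient condition. We showed that, for independently varying links and with effort measured by divergence, it also describes a limit that no memoryless controller can beat. For regulation, this limit is attained. The reason is geometric: among all compact sets of a given volume, a balanced product of balls gains volume most slowly under the uncertain links.

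Several questions remain. We do not know the exact position of~$\Econ-E_0$ between~$\beta(R\Gamma)$ and~$\beta(R)$. For correlated links, Thm.~\ref{thm:known} loses a factor proportional to the degree, and a generalized form of balancing may give a sharper bound. It would also be of interest to treat discrete-time networks.

\subsection*{Appendix: Proof of statement 3) of Thm.~\ref{thm:main}}
Let~$d$ balance~$R\Gamma$, and put~$z_i:=|x^i|_i/d_i$. For an even integer~$\nu$, define on~$\R^n\setminus\{0\}$
\[
V(x):=\Big(\sum_iz_i^\nu\Big)^{1/\nu},\quad
\psi(x):=\sum_{i,j}r_{ij}\frac{d_j}{d_i}\frac{z_i^{\nu-1}z_j}{V^\nu}.
\]
Since the local norms are Euclidean, the norm~$V$ is smooth away from the origin. The function~$\psi$ is continuous, homogeneous of degree zero, and bounded uniformly in~$\nu$. We use a controller of the form
\[
k^i=(Ax)^i+(c_i+\eta)x^i+\tilde k^i(x).
\]
For~$f\in\F$ with~$f(t,0)\equiv0$, the computation that gives~\eqref{eq:comp} yields
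\begin{equation}\label{eq:Vdot}
\dot V\le(\psi-\eta)V-\nabla V\cdot\tilde k.
\end{equation}

Let~$\bar\psi$ be the mean of~$\psi$ over~$\{V\le1\}$. As~$\nu\to\infty$, this set fills the product of balls~$\{\max_iz_i\le1\}$, up to a null set. On the part of this product where~$z_i$ is the strict maximum,~$\psi$ tends to~$\sum_jr_{ij}(d_j/d_i)(z_j/z_i)$. The variables~$z_j^{n_j}$ are independent and uniform on the product. It follows that this part has relative volume~$n_i/n$, and that the mean of~$z_j/z_i$ on it is~$\gamma_j$ for~$j\ne i$. By dominated convergence,~$n\bar\psi\to\beta(R\Gamma)$. Fix~$\nu$ such that~$n\bar\psi<\beta(R\Gamma)+\varepsilon$.

Write~$x=s\xi$, with~$s>0$ and~$\xi\in\Sigma:=\{V=1\}$. Then~$dx=s^{n-1}ds\wedge\omega$ for a smooth volume form~$\omega$ on~$\Sigma$, and~$\bar\psi$ is the~$\omega$-mean of~$\psi$. Choose a smooth function~$\phi\ge\psi$ on~$\Sigma$ whose mean satisfies~$n\bar\phi\le\beta(R\Gamma)+\varepsilon$.

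We now make the divergence constant, as in Moser's method~\cite{Moser65}. The manifold~$\Sigma$ is compact, oriented and, since~$n\ge2$, connected. The top-degree form~$n(\bar\phi-\phi)\omega$ has zero integral, so it is exact. Equivalently, there is a smooth vector field~$q$ tangent to~$\Sigma$ with~$\dvg_\omega q=n(\bar\phi-\phi)$. Define
\[
\tilde k(s\xi):=s\big(\phi(\xi)\xi+q(\xi)\big),\qquad\tilde k(0):=0.
\]
This map is smooth away from the origin and positively homogeneous of degree one, so it is globally Lipschitz. Its divergence is~$n\phi+\dvg_\omega q=n\bar\phi$, so~$E(k)\le E^*+\varepsilon$. Finally,~$\nabla V\cdot\tilde k=\phi V\ge\psi V$, and~\eqref{eq:Vdot} gives~$\dot V\le-\eta V$ along every solution. \hfill$\square$

\end{document}
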